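# The size of the exceptional set for moment convergence of regularized least-squares estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how often a $\sqrt n$-consistent regularized least-squares estimator can fail to have bounded normalized moments. The setting is linear regression in fixed dimension, with a compact parameter space, a non-degenerate non-random design and i.i.d. noise of finite variance. The penalty is non-random and does not increase when the irrelevant coefficients are shrunk. With $p_1$ relevant coefficients, $\sqrt n$-consistency alone transfers the tail bounds of ordinary least squares to the regularized estimator, outside a $\sigma$-strongly porous subset of $\mathbb R^{p_1}$. For $0<\alpha\le1$, the points of $\sqrt n$-consistency at which the mean squared error is not $O(n^{-\alpha})$ form a set of Hausdorff dimension at most $p_1-1+\alpha$. On a suitable box, and for every such design with negligible leverages, this dimension is attained by a monotone additive penalty that has the oracle property at every interior point. The upper and lower bounds also match for Hausdorff measures with general concave gauges.

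**Keywords** Moment convergence · Regularized least-squares estimation · Oracle property · Large deviation inequality · Hausdorff measure · Porosity

## 1 Introduction

Consider observations from the linear model

$$Y_i=\theta_0^\top X_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The dimension $p$ is fixed, the covariates $X_i\in\mathbb R^p$ are non-random and may depend on $n$, and $\theta_0$ belongs to a compact set $\Theta\subset\mathbb R^p$. We write $\theta=(z,\rho)\in\mathbb R^{p_0}\times\mathbb R^{p_1}$, with $p_0\ge0$ and $p_1\ge1$, and study true values of the form $\theta_0=(0,\rho_0)$. A regularized least-squares estimator (LSE) $\hat\theta_n=(\hat z_n,\hat\rho_n)$ is a measurable minimizer over $\Theta$ of

$$Z_n(\theta)=\sum_{i=1}^n(Y_i-\theta^\top X_i)^2+\mathfrak P_n(\theta), \tag{2}$$

where $\mathfrak P_n:\Theta\to\mathbb R$ is non-random and lower semicontinuous. The penalty is *additive* if $\mathfrak P_n(\theta)=\sum_j\mathfrak p_n(\theta_j)$ with $\mathfrak p_n\ge0$ and $\mathfrak p_n(0)=0$. The estimator has the *oracle property* at $\theta_0$ if, with probability tending to one, it equals the ordinary LSE of the submodel formed by the non-zero coordinates of $\theta_0$.

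Put $\hat w_n=\sqrt n(\hat\theta_n-\theta_0)$. Expansions of prediction errors and bias corrections of information criteria need moment bounds for $\hat w_n$ as well as its limit law. These are usually obtained from the polynomial type large deviation inequality (PLDI) of Yoshida (2011),

$$\sup_n\sup_{r>0}r^LP(|\hat w_n|\ge r)<\infty. \tag{3}$$

Shimizu (2017, Theorem 2) states (3) for every $L>0$ when the noise has all moments, the covariates are bounded, the Gram matrix converges at a polynomial rate to a positive definite limit, and the penalty is additive with

$$\sup_n\sup_{a\in I}n^{-1/2-\beta}\,\mathfrak p_n(a)<\infty\quad\text{for every compact }I\subset\mathbb R, \tag{4}$$

$$\limsup_{n\to\infty}\big|\mathfrak p_n(a+b/\sqrt n)-\mathfrak p_n(a)\big|\le c_a|b|^\kappa\quad\text{for all }a\ne0,\ b\in\mathbb R, \tag{5}$$

for some $\beta\in(0,1/2)$ and $\kappa\in(0,2)$. Masuda and Shimizu (2017), Umezu et al. (2019) and Kinoshita and Yoshida (2019) treat more general models, also under regularity conditions on the penalty.

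We ask how far conditions on the penalty can be replaced by the weak asymptotics, which one has to establish anyway. For arbitrary estimators, weak asymptotics say nothing about moments, since an estimator can be spoiled on an event of vanishing probability. Minimizers of (2) turn out to be much more rigid. Under conditions (7)–(9) below, we obtain the following.

- Outside a $\sigma$-strongly porous, hence Lebesgue null, set of values of $\rho_0$, tightness of $\hat w_n$ implies (3) whenever the noise has $L\ge2$ moments.
- For $0<\alpha\le1$,

$$\dim_H\Big\{\rho_0:\ \hat w_n\text{ is tight and }\limsup_{n\to\infty}n^\alpha E|\hat\theta_n-\theta_0|^2=\infty\Big\}\le p_1-1+\alpha. \tag{6}$$

- If $\max_i|X_i|^2=o(n)$ and $\Theta$ is a suitable box, equality holds in (6) for a capped $\ell_1$ penalty with one extra step. This estimator has the oracle property at every interior point of $\Theta$.

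Corollary 2 refines the last two statements to a necessary and sufficient condition in terms of Hausdorff measures. The extremal penalties in (6) satisfy (4) and (5). Hence the theorem of Shimizu (2017) fails if (5) is read pointwise in $b$, as it is stated, or even locally uniformly in $b$. The three examples of that paper are not affected; see Remark 3.

The results resemble Le Cam's (1953) theorem that superefficiency is confined to a null set, and our example uses the mechanism of Hodges' estimator with a moving centre. Leeb and Pötscher (2008) showed that sparse estimators have unbounded normalized *maximal* risk. There the unfavourable parameter moves with $n$, and the phenomenon is compatible with moment convergence at every fixed parameter. Here the parameter is fixed.

Our proofs borrow three known ideas. The first is the monotonicity of proximity operators of non-convex functions (see Gribonval and Nikolova 2020). The second is the covering of porous sets by neighbourhoods of Lipschitz graphs (cf. Mattila 1988; Salli 1991). The third is summation over complementary gaps (cf. Besicovitch and Taylor 1954).

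Section 2 contains the upper bounds, and Sect. 3 the examples that attain them.

We close this section with the geometric notions that we need. A *gauge* is a continuous, strictly increasing, concave function $h$ on $[0,\infty)$ with $h(0)=0$. Thus $h(t)/t$ is non-increasing, and $h(ct)\le ch(t)$ for $c\ge1$. We denote by $\mathcal H_h$ the Hausdorff outer measure on $\mathbb R^{p_1}$ defined by the function $t^{p_1-1}h(t)$. For $h(t)=t^\alpha$ it is the Hausdorff measure of dimension $p_1-1+\alpha$. For $h(t)=t$ it is a multiple of Lebesgue outer measure.

A set $F\subset\mathbb R^{p_1}$ has an *$(r,d)$-hole* at $\rho\in F$ if some open ball of radius $r$, centred within distance $r+d$ of $\rho$, is disjoint from $F$. This property is preserved when $r$ decreases or $d$ increases. The set is *strongly porous at $\rho$* if it has $(r_k,d_k)$-holes there with $r_k\to0$ and $d_k/r_k\to0$. It is *strongly porous* if this holds at each of its points. A countable union of such sets is *$\sigma$-strongly porous*. It is meagre and, by the density theorem, Lebesgue null; see Zajíček (2005).

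## 2 Moment convergence

Let $C_n=n^{-1}\sum_iX_iX_i^\top$. We assume:

$$\epsilon_1,\epsilon_2,\dots\text{ are i.i.d.},\quad E[\epsilon_1]=0,\quad E[\epsilon_1^2]=\sigma^2\in(0,\infty); \tag{7}$$

$$C_n\to C_0\text{ for a positive definite matrix }C_0; \tag{8}$$

$$(tz,\rho)\in\Theta\ \text{ and }\ \mathfrak P_n(tz,\rho)\le\mathfrak P_n(z,\rho)\quad\text{for all }(z,\rho)\in\Theta,\ t\in[0,1]. \tag{9}$$

Condition (9) is void when $p_0=0$. On a box containing the origin, it holds for every additive penalty with $\mathfrak p_n(t)$ non-decreasing in $|t|$.

Discarding finitely many $n$, we suppose that the eigenvalues of $C_n$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. Write $\langle u,v\rangle_n=u^\top C_nv$ and $|u|_n^2=\langle u,u\rangle_n$. Let $\tilde\theta_n$ be the ordinary LSE over $\mathbb R^p$, and put

$$\xi_n=\sqrt n(\tilde\theta_n-\theta_0)=C_n^{-1}n^{-1/2}\sum_{i=1}^n\epsilon_iX_i.$$

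The law of $\xi_n$ does not depend on $\theta_0$, and $\sup_nE|\xi_n|^2<\infty$. We have $\hat\theta_n\in T_n(\tilde\theta_n)$, where

$$T_n(x)=\operatorname*{argmin}_{\theta\in\Theta}\big\{n|\theta-x|_n^2+\mathfrak P_n(\theta)\big\}.$$

For $\theta_0=(0,\rho_0)\in\Theta$ define the non-random number

$$A_n(\rho_0)=\sup\Big\{\frac{|y-\theta_0|}{1+\sqrt n\,|x-\theta_0|}:\ x\in\mathbb R^p,\ y\in T_n(x)\Big\}\le\operatorname{diam}\Theta.$$

For every realization of the data,

$$|\hat\theta_n-\theta_0|\le A_n(\rho_0)\,(1+|\xi_n|). \tag{10}$$

Finally, let $\mathcal T$ be the set of $\rho_0$ such that $(0,\rho_0)\in\Theta$ and $(\hat w_n)$ is tight under $\theta_0=(0,\rho_0)$. We assume nothing about the size of $\mathcal T$.

**Theorem 1** *Assume* (7)–(9).

(a) *There is a $\sigma$-strongly porous set $\mathcal N\subset\mathbb R^{p_1}$, depending only on the design, $\Theta$ and the penalty, such that $A_n(\rho_0)=O(n^{-1/2})$ for every $\rho_0\in\mathcal T\setminus\mathcal N$.*

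(b) *Let $h$ be a gauge with $h(t)/t\to\infty$ as $t\downarrow0$. Then $A_n(\rho_0)=o(h(n^{-1/2}))$ for all $\rho_0\in\mathcal T$ outside an $\mathcal H_h$-null set.*

*Proof* For an integer $M\ge1$, let $F_M$ be the set of $\rho$ with $(0,\rho)\in\Theta$ such that, for every $n$, there are $x'$ and $y'\in T_n(x')$ both within distance $M/\sqrt n$ of $(0,\rho)$. If $\rho_0\in\mathcal T$, then for some $M$ the event $\{|\xi_n|\le M,\ |\hat w_n|\le M\}$ has positive probability for all $n$. Hence

$$\mathcal T\subset\bigcup_{M\ge1}F_M.$$

We show that a large error at a point of $F_M$ forces a hole in $F_M$, and then that few points can be close to large holes.

*Step 1: large errors create holes.* Put $K_0=6\Lambda/\lambda$ and $K=8K_0^2$. Let $\rho_0\in F_M$, $\theta_0=(0,\rho_0)$ and $y\in T_n(x)$, and set

$$R=|y-\theta_0|,\qquad\delta=|x-\theta_0|+M/\sqrt n.$$

We claim that

$$R\ge K\delta\quad\Longrightarrow\quad F_M\text{ has an }(R/K,\,K\delta)\text{-hole at }\rho_0. \tag{11}$$

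Suppose $R\ge K\delta$, and write $u=(u_z,u_\rho)=y-\theta_0$ and $a=x-\theta_0$. By (9) and the minimality of $y$, the function $t\mapsto|(tu_z,u_\rho)-a|_n^2$ attains its minimum over $[0,1]$ at $t=1$. Its derivative there is non-positive, so

$$u_z^\top(C_nu)_z\le u_z^\top(C_na)_z\le\Lambda R\delta.$$

Therefore $u_\rho^\top(C_nu)_\rho\ge\lambda R^2-\Lambda R\delta\ge\lambda R^2/2$, which gives

$$|(C_nu)_\rho|\ge\lambda R/2. \tag{12}$$

Let $e$ be the unit vector in the direction of $(C_nu)_\rho$.

Take any $\rho\in F_M$, with the points $x',y'$ that the definition of $F_M$ provides for this $n$. Put $v=\rho-\rho_0$ and $\bar v=(0,v)$. Then $x'=\theta_0+\bar v+a'$ and $y'=\theta_0+\bar v+b'$ with $|a'|,|b'|\le M/\sqrt n$.

Compare $y$ with $y'$ in the problem defining $T_n(x)$, compare $y'$ with $y$ in the problem defining $T_n(x')$, and add the two inequalities. The penalties cancel, leaving $\langle y-y',x-x'\rangle_n\ge0$. Consequently

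$$\begin{aligned}
\langle u,\bar v\rangle_n&\le\langle u,a-a'\rangle_n+\langle\bar v+b',\,\bar v-a+a'\rangle_n\\
&\le\Lambda R\delta+\Lambda(|v|+\delta)^2\le3\Lambda(R\delta+|v|^2).
\end{aligned}$$

With (12), this yields

$$e^\top v\le K_0\big(\delta+|v|^2/R\big)\qquad\text{whenever }\rho_0+v\in F_M. \tag{13}$$

Now let $r=R/(4K_0)$ and $d=2K_0\delta$. Suppose that $v=de+w$ with $|w-re|<r$. Then $|w|^2<2r\,e^\top w$, and

$$K_0\Big(\delta+\frac{|v|^2}R\Big)\le\frac d2+\frac{2K_0d^2}R+\frac{2K_0|w|^2}R<d+e^\top w=e^\top v.$$

By (13), the open ball of radius $r$ centred at $\rho_0+(r+d)e$ misses $F_M$. Since $r\ge R/K$ and $d\le K\delta$, this proves (11).

*Step 2: proof of* (a). Let $\mathcal N_M$ be the set of $\rho_0\in F_M$ with $\sup_n\sqrt nA_n(\rho_0)=\infty$. In the notation of Step 1,

$$\delta\le Mn^{-1/2}\big(1+\sqrt n\,|x-\theta_0|\big). \tag{14}$$

So for $\rho_0\in\mathcal N_M$ there is a sequence of triples $(n,x,y)$ along which $R/\delta\to\infty$. Since $R\le\operatorname{diam}\Theta$, also $\delta\to0$. By (11), $F_M$ eventually has $(\sqrt{R\delta}/K,\,K\delta)$-holes at $\rho_0$, and so does its subset $\mathcal N_M$. Thus $\mathcal N_M$ is strongly porous, and we take $\mathcal N=\bigcup_M\mathcal N_M$.

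*Step 3: a covering estimate.* Write $s=p_1$. Let $F\subset\mathbb R^s$ be bounded and non-empty, let $h$ be as in (b), and let $\eta>0$. Let $G$ be the set of points of $F$ at which $F$ has $(\eta h(d),d)$-holes for arbitrarily small $d>0$. We claim that

$$\mathcal H_h(G)=0. \tag{15}$$

In this step, $\lesssim$ hides constants depending only on $s$.

For large $j$, put $r_j=2^{-j}$ and define $d_j$ by $\eta h(d_j)=2r_j$. Then $d_j/r_j\to0$, and we consider only $j$ so large that $d_j\le r_j$. Let $G_j$ be the set of points of $F$ with an $(r_j,d_j)$-hole. If $r_j\le\eta h(d)<2r_j$, then $d<d_j$. Hence each point of $G$ belongs to infinitely many $G_j$. For $\rho\in G_j$, fix such a hole and write its centre as $\rho+\ell_\rho e_\rho$, where $|e_\rho|=1$ and $r_j\le\ell_\rho\le r_j+d_j$.

Choose a maximal subset of $G_j$ whose points are at mutual distance at least $6r_j$, and let $\nu_j$ be its cardinality. The holes attached to these points are disjoint. The concentric balls of radius $r_j/2$ lie in

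$$W_j=\{v:\ r_j/2\le\operatorname{dist}(v,F)\le3r_j\}.$$

The sets $W_j$ lie in a common bounded set, and no point belongs to more than three of them. Comparing volumes gives

$$\sum_j\nu_jr_j^s<\infty. \tag{16}$$

By maximality, $G_j$ is covered by $\nu_j$ balls of radius $6r_j$. We can therefore split it into $\lesssim\nu_j$ pieces $Q$ with two properties: $\operatorname{diam}Q\le r_j/2$, and there is a unit vector $e$ with $|e_\rho-e|\le1/4$ for all $\rho\in Q$.

Let $\rho,\rho'\in Q$ and $v=\rho'-\rho$. Since $\rho'$ is outside the hole of $\rho$, we have $|v-\ell_\rho e_\rho|\ge r_j$. Hence

$$e_\rho^\top v\le\frac{|v|^2+\ell_\rho^2-r_j^2}{2\ell_\rho}\le\frac{|v|}4+d_j.$$

Thus $e^\top v\le|v|/2+d_j$, and exchanging $\rho$ and $\rho'$ gives the same bound for $|e^\top v|$. If $\Pi$ is the orthogonal projection onto $e^\perp$, it follows that

$$|v|\le2|\Pi v|+2d_j.$$

The set $\Pi Q$ is covered by $\lesssim(r_j/d_j)^{s-1}$ sets of diameter at most $d_j$. Their preimages in $Q$ have diameter at most $4d_j$. For the resulting cover of $G_j$, the sum of $t^{s-1}h(t)$ over the diameters $t$ is

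$$\lesssim\nu_j(r_j/d_j)^{s-1}d_j^{s-1}h(d_j)=\frac2\eta\,\nu_jr_j^s.$$

For any $J$, the covers with $j\ge J$ together cover $G$. Letting $J\to\infty$ and using (16) proves (15).

*Step 4: proof of* (b). Suppose that $\rho_0\in F_M$ and that, for some rational $\eta>0$, we have $A_n(\rho_0)>\eta h(n^{-1/2})$ for infinitely many $n$. For these $n$ there are $x$ and $y\in T_n(x)$ with

$$R>\eta h(n^{-1/2})\big(1+\sqrt n\,|x-\theta_0|\big).$$

By (14), $\delta/R\le Mn^{-1/2}/\{\eta h(n^{-1/2})\}\to0$. In particular $\delta\to0$, and (11) eventually applies. By (14) and concavity,

$$h(K\delta)\le KM\big(1+\sqrt n\,|x-\theta_0|\big)h(n^{-1/2})\le KMR/\eta.$$

So $F_M$ has $(\eta'h(d),d)$-holes at $\rho_0$, with $d=K\delta\to0$ and $\eta'=\eta/(MK^2)$. By (15), such points form an $\mathcal H_h$-null set. A countable union over $M$ and $\eta$ completes the proof. □

For $q>0$, write $\mathcal R_{n,q}(\theta_0)=(E|\hat\theta_n-\theta_0|^q)^{1/q}$.

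**Corollary 1** *Assume* (7)–(9), *and let $E|\epsilon_1|^L<\infty$ for some $L\ge2$.*

(a) *For every $\rho_0\in\mathcal T\setminus\mathcal N$, we have $\sup_nE|\hat w_n|^L<\infty$, and the PLDI* (3) *holds. If also $\hat w_n\to\hat w_0$ in law, then $E|\hat w_n|^q\to E|\hat w_0|^q$ for $0<q<L$.*

(b) *For $h$ as in Theorem 1(b), we have $\mathcal R_{n,L}(0,\rho_0)=o(h(n^{-1/2}))$ for $\mathcal H_h$-almost every $\rho_0\in\mathcal T$.*

*In particular,* (6) *holds under* (7)–(9).

*Proof* The Marcinkiewicz–Zygmund and Minkowski inequalities give

$$E\Big|\sum_ia_i\epsilon_i\Big|^L\le c_L\Big(\sum_ia_i^2\Big)^{L/2}E|\epsilon_1|^L$$

for real $a_i$. Since $n^{-1}\sum_i|X_i|^2=\operatorname{tr}C_n$ is bounded, $\sup_nE|\xi_n|^L<\infty$. Parts (a) and (b) now follow from (10) and Theorem 1, together with Markov's inequality and uniform integrability. For (6) with $\alpha<1$, take $L=2$ and $h(t)=t^\alpha$. The case $\alpha=1$ of (6) is trivial. □

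**Remark 1** If $\Theta$ and $\mathfrak P_n$ are convex, then $T_n$ is non-expansive for $|\cdot|_n$ (Moreau 1965). In that case $A_n=O(n^{-1/2})$ on every $F_M$, so $\mathcal N$ is empty. Exceptional points can only come from non-convexity. □

## 3 Examples

We now show that the measure bounds of Sect. 2 cannot be improved, even for monotone additive penalties that have the oracle property throughout the interior of $\Theta$. In this section we assume

$$\max_{i\le n}|X_i|^2=o(n),\qquad\Theta=[-1,1]^{p-1}\times[-3,3]. \tag{17}$$

The unequal sides let us use the same function $\mathfrak p_n$ in all coordinates, while its values outside $[-1,1]$ affect only the last one.

**Theorem 2** *Assume* (7), (8) *and* (17). *Let $g$ and $h$ be gauges with $\limsup_{t\downarrow0}g(t)/h(t)=\infty$. Then there are a compact set $\Gamma\subset[1,2]$ and an additive penalty, with $\mathfrak p_n$ even, continuous, piecewise linear and non-decreasing on $[0,\infty)$, such that the following hold for any choice of the minimizer $\hat\theta_n$.*

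(a) *The oracle property holds at every interior point of $\Theta$, whatever its pattern of zeros.*

(b) *At every interior point $\theta_0$ whose last coordinate belongs to $\Gamma$,*

$$\limsup_{n\to\infty}\frac{\mathcal R_{n,q}(\theta_0)}{h(n^{-1/2})}=\infty\qquad\text{for all }q>0.$$

*In particular,* (3) *fails at $\theta_0$ for every $L>0$.*

(c) $\mathcal H_g\big((-1,1)^{p_1-1}\times\Gamma\big)>0$.

(d) *For $a\ne0$ and $b$ in any bounded set, $\mathfrak p_n(a+b/\sqrt n)=\mathfrak p_n(a)$ for all large $n$, so* (5) *holds. If $g(t)=O(t^\tau)$ as $t\downarrow0$ for some $\tau>0$, then* (4) *holds as well.*

The proof occupies Sects. 3.1–3.4.

### 3.1 The Cantor set

Let $e_p$ be the last coordinate vector of $\mathbb R^p$, and let $U_k$ be the open unit ball centred at $-(2k+3)e_p$. Let $2\pi_k>0$ be the probability of $U_k$ under $N_p(0,\sigma^2C_0^{-1})$. By the Lindeberg theorem, this is the limit law of $\xi_n$.

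Put $n_0=\ell_0=1$. We choose integers $n_k\ge2n_{k-1}$ recursively, with $n_1$ beyond the sample sizes discarded in Sect. 2, and set

$$\ell_k=n_k^{-1/2},\qquad m_k=\lceil1/g(\ell_k)\rceil,\qquad r_k=\frac{\ell_{k-1}}{2m_k}.$$

We require that

$$r_k\ge6k\ell_k,\qquad r_k\ge k\pi_k^{-k}h(\ell_k),\qquad P(\xi_n\in U_k)\ge\pi_k\ \text{ for all }n\ge n_k. \tag{18}$$

Such a choice is possible. The last requirement holds for all large $n_k$. With the earlier choices fixed, $r_k\sim\ell_{k-1}g(\ell_k)/2$ as $n_k\to\infty$. For $(n+1)^{-1/2}\le t\le n^{-1/2}$ we have

$$\frac{g(t)}{h(t)}\le\sqrt2\,\frac{g(n^{-1/2})}{h(n^{-1/2})},$$

so the right-hand side is unbounded in $n$. Since $h(t)\ge h(1)t$ on $[0,1]$, the first two requirements hold for infinitely many values of $n_k$.

Start from $[1,2]$ as the only interval of level $0$. Divide each interval of level $k-1$ into $m_k$ closed *cells* of length $2r_k$. From each cell $[c,c+2r_k]$ retain the interval

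$$[c+r_k,\ c+r_k+\ell_k].$$

These are the $N_k=m_1\cdots m_k$ intervals of level $k$. Let $\Gamma$ be the set of points that lie in an interval of every level. Each cell meets $\Gamma$, and $N_k\le1/(2r_k)\le n_k$.

*Proof of* (c). Let $\mu$ be the probability measure on $\Gamma$ that gives mass $1/N_k$ to each interval of level $k$. Note that $1/N_k\le g(\ell_k)$ for $k\ge1$. An interval $I$ of length $t\in[\ell_k,\ell_{k-1})$, with $k\ge2$, meets at most $t/(2r_k)+2$ cells of level $k$. Since $2r_kN_k=\ell_{k-1}N_{k-1}$,

$$\mu(I)\le\frac t{\ell_{k-1}N_{k-1}}+\frac2{N_k}\le t\,\frac{g(\ell_{k-1})}{\ell_{k-1}}+2g(\ell_k)\le3g(t).$$

The product of Lebesgue measure on $(-1,1)^{p_1-1}$ with $\mu$ thus gives mass at most $3t^{p_1-1}g(t)$ to any set of small diameter $t$. Summing over an arbitrary fine cover proves (c). This is the usual mass distribution argument (Falconer 2003, Chapter 4). □

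### 3.2 The penalty

For $n\ge n_1$, let $k=k(n)$ be the index with $n_k\le n<n_{k+1}$. Then $k\to\infty$ and $k\le\log_2n$. Put

$$B_n=\sqrt n\,r_k\ge6k,\qquad\gamma_n=\frac1{(C_n^{-1})_{pp}}\in[\lambda,\Lambda],\qquad b_n=\gamma_nC_n^{-1}e_p.$$

The last coordinate of $b_n$ is $1$, $|b_n|\le\Lambda/\lambda$, and $\langle b_n,u\rangle_n=\gamma_nu_p$. Hence

$$|u|_n^2=\gamma_nu_p^2+|u-u_pb_n|_n^2,\qquad u\in\mathbb R^p. \tag{19}$$

Call $n$ *active* if $n_k\le n<n_k+N_k$. These $N_k$ integers are smaller than $2n_k\le n_{k+1}$. Match them one-to-one with the cells of level $k$. For active $n$, let $c_n$ be the left endpoint of the matched cell, and put

$$D_n=\gamma_n(B_n-k)^2.$$

For inactive $n$, put $c_n=1$ and $D_n=0$. With $\varphi(x)=\min\{1,\max\{x,0\}\}$, define

$$\mathfrak p_n(t)=k\,\varphi(\sqrt n\,|t|)+S_n(t),\qquad S_n(t)=D_n\,\varphi\big(\sqrt n\,(|t|-c_n)\big). \tag{20}$$

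For $n<n_1$ set $\mathfrak p_n=0$. Thus $\mathfrak p_n$ is a capped $\ell_1$ penalty plus at most one step in $|t|$. Since $c_n\ge1$, the contrast (2) differs on $\Theta$ by a quantity free of $\theta$ from

$$H_n(\theta)=n|\theta-\tilde\theta_n|_n^2+k\sum_{j=1}^p\varphi(\sqrt n\,|\theta_j|)+S_n(\theta_p). \tag{21}$$

The steps avoid every fixed point in the following sense. For each $a\in\mathbb R$ and all large active $n$,

$$|a|\le c_n-r_k/2\quad\text{or}\quad|a|\ge c_n+r_k. \tag{22}$$

If $|a|\in\Gamma$, this follows from the position of the retained intervals in their cells and from $\ell_k\le r_k/2$. If $|a|\notin\Gamma$, it follows from $\operatorname{dist}(c_n,\Gamma)\le2r_k\to0$.

*Proof of* (d). By (22) and $B_n\ge6k$, for each $a$ the function $S_n$ is constant on $\{t:|t-a|\le k/\sqrt n\}$ for all large $n$. If $a\ne0$, the same is true of $\mathfrak p_n$. This proves the first assertion.

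For active $n$ we have $r_k\le g(\ell_k)/2\le g(n^{-1/2})$. Therefore

$$\sup_t\mathfrak p_n(t)\le\log_2n+\Lambda n\,g(n^{-1/2})^2.$$

If $g(t)=O(t^\tau)$, we may suppose that $\tau<1/2$. Then (4) holds with $\beta=1/2-\tau$. □

### 3.3 The oracle property

*Proof of* (a). Fix an interior point $\theta_0$, and let $a$ be its last coordinate. We first show that

$$P\big(S_n(\hat\theta_{n,p})\ge S_n(a)\big)\to1. \tag{23}$$

There is nothing to prove when $S_n(a)=0$. By (22), we need only consider active $n$ with $|a|\ge c_n+r_k$, for which $S_n(a)=D_n$.

The event $\{\tilde\theta_n\in\Theta,\ |\xi_n|\le k/2-1\}$ has probability tending to one. Suppose that it occurs and that $S_n(\hat\theta_{n,p})<D_n$. Then $|\hat\theta_{n,p}|<c_n+n^{-1/2}$, so $|\hat w_{n,p}-\xi_{n,p}|\ge B_n-k/2$. By (19), for large $n$,

$$H_n(\hat\theta_n)\ge\gamma_n(B_n-k/2)^2\ge D_n+\lambda kB_n/2>D_n+pk\ge H_n(\tilde\theta_n).$$

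This contradicts minimality and proves (23).

Let $J=\{j:\theta_{0,j}=0\}$. On the event in (23), the inequality $H_n(\hat\theta_n)\le H_n(\theta_0)$ gives

$$|\hat w_n-\xi_n|_n^2+k\sum_{j=1}^p\varphi(\sqrt n\,|\hat\theta_{n,j}|)\le|\xi_n|_n^2+k(p-|J|).$$

As $k=o(n)$, the estimator is consistent. So, with probability tending to one, $\varphi(\sqrt n\,|\hat\theta_{n,j}|)=1$ for all $j\notin J$, and then

$$|\hat w_n-\xi_n|_n^2+k\sum_{j\in J}\varphi(|\hat w_{n,j}|)\le|\xi_n|_n^2.$$

It follows that $\hat w_n$ is tight and that, with probability tending to one, $|\hat w_{n,j}|<1$ for all $j\in J$.

On this last event, replace the coordinates of $\hat\theta_n$ in $J$ by zero. The new point lies in $\Theta$. The quadratic term in (21) increases by at most

$$2\Lambda(|\hat w_n|+|\xi_n|)\sum_{j\in J}|\hat w_{n,j}|,$$

whereas the penalty decreases by at least $k\sum_{j\in J}|\hat w_{n,j}|$. Since $k\to\infty$, minimality forces $\hat\theta_{n,j}=0$ for all $j\in J$ with probability tending to one.

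Finally, by tightness and (d), with probability tending to one $\hat\theta_n$ is interior to $\Theta$ and $\mathfrak p_n$ is constant near each $\hat\theta_{n,j}$ with $j\notin J$. These coordinates then solve the normal equations of the true submodel. □

### 3.4 Divergence of the moments

*Proof of* (b). Let $\theta_0$ be an interior point with last coordinate $a\in\Gamma$. For each $k$, take the active $n$ matched with the cell of level $k$ that contains $a$. Then

$$B_n\le\sqrt n\,(a-c_n)\le B_n+2.$$

On the event $\{\xi_n\in U_k\}$, the number $\Delta=\sqrt n(\tilde\theta_{n,p}-c_n)$ satisfies

$$0\le B_n-2k-4\le\Delta\le B_n-2k. \tag{24}$$

Consider the point $\theta^*=\tilde\theta_n-n^{-1/2}\Delta\,b_n$. Its last coordinate is $c_n$, and

$$|\theta^*-\theta_0|\le(2k+4)n^{-1/2}+(\Lambda/\lambda)r_k\to0.$$

Thus $\theta^*\in\Theta$ for large $k$. As $S_n(c_n)=0$, we obtain from (19) and (24), for large $k$,

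$$H_n(\hat\theta_n)\le H_n(\theta^*)\le\gamma_n\Delta^2+pk\le D_n-\lambda kB_n+pk<D_n. \tag{25}$$

All terms in (21) are non-negative, so $S_n(\hat\theta_{n,p})<D_n$. Therefore $\hat\theta_{n,p}<c_n+n^{-1/2}$, and $|\hat\theta_n-\theta_0|\ge r_k/2$. By (18), for all large $k\ge1/q$,

$$\mathcal R_{n,q}(\theta_0)\ge\pi_k^{1/q}\,\frac{r_k}2\ge\frac k2\,h(\ell_k)\ge\frac k2\,h(n^{-1/2}).$$

This proves the first assertion. Since $h(t)\ge h(1)t$ on $[0,1]$, every positive moment of $|\hat w_n|$ is unbounded in $n$. As (3) would bound the moments of order below $L$, it fails for every $L>0$. The proof of Theorem 2 is complete. □

**Remark 2** Suppose that $(C_0^{-1})_{jp}\ne0$ for some $j\le p_0$. Then, at $\theta_0=(0,\rho_0)$, part (b) also holds with $(E|\hat z_n|^q)^{1/q}$ in place of $\mathcal R_{n,q}$, although $P(\hat z_n=0)\to1$.

To see this, put $u=\hat w_n-\xi_n$ on the event used above. For large $k$ we have $|u_p|\ge\Delta-1\ge B_n/2$. By (19) and (25),

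$$|u-u_pb_n|_n^2\le2\Lambda\Delta+pk=O(B_n).$$

Since $b_{n,j}$ has a non-zero limit and $|\xi_{n,j}|<1$, it follows that $|\hat z_{n,j}|\ge cr_k$ for some $c>0$. So the oracle property does not imply $E|\sqrt n\hat z_n|^2\to0$, a relation used in deriving information criteria for sparse estimators. □

### 3.5 The exact size of the exceptional set

For $q>0$ and a gauge $h$, put

$$\mathcal E_q(h)=\Big\{\rho_0\in\mathcal T:\ \limsup_{n\to\infty}\mathcal R_{n,q}(0,\rho_0)/h(n^{-1/2})=\infty\Big\}.$$

**Corollary 2** *Assume* (7), (8), (17) *and $E|\epsilon_1|^q<\infty$. For any gauges $g$ and $h$, the following are equivalent.*

(i) *$g(t)=O(h(t))$ as $t\downarrow0$.*

(ii) *$\mathcal H_g(\mathcal E_q(h))=0$ for every penalty satisfying* (9).

(iii) *$\mathcal H_g(\mathcal E_q(h))=0$ for every continuous additive penalty that is non-decreasing in $|t|$ and has the oracle property at all interior points of $\Theta$.*

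*Moreover, for each $\alpha\in(0,1]$, equality holds in* (6) *for some penalty as in* (iii) *that also satisfies* (4) *and* (5).

*Proof* Assume (i). Then every $\mathcal H_h$-null set is $\mathcal H_g$-null. As $t\downarrow0$, the ratio $h(t)/t$ tends either to a finite positive limit or to infinity. Taking $L=\max\{q,2\}$, we obtain (ii) from Corollary 1(a) in the first case and from Corollary 1(b) in the second. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.

For the last assertion, apply Theorem 2 with $h(t)=t^\alpha$ and with $g(t)=t^\alpha\log(1/t)$ near zero, extended linearly to a gauge. A set of positive $\mathcal H_g$-measure has dimension at least $p_1-1+\alpha$. The reverse inequality is (6). □

**Remark 3** Take Gaussian noise and a bounded design whose Gram matrix converges at a polynomial rate to a positive definite limit. The penalties in the last assertion of Corollary 2 then satisfy all the stated assumptions of Shimizu (2017, Theorem 2), while (3) fails. The reason is that the proof of that theorem uses (5) uniformly over a range of $b$ that grows with $n$.

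A sufficient replacement for (5) is that, for each $a\ne0$ and all large $n$,

$$\mathfrak p_n(a)-\mathfrak p_n(a+b/\sqrt n)\le c_a(1+|b|^\kappa)\qquad\text{for }|b|\le\sqrt n\,|a|/2. \tag{26}$$

For larger $|b|$, condition (4) bounds the left-hand side by $o(1)b^2$. Comparison of the contrast at $\hat\theta_n$ and $\theta_0$ then gives

$$|\hat w_n-\xi_n|_n^2\le|\xi_n|_n^2+c(1+|\hat w_n|^\kappa)+o(1)|\hat w_n|^2,$$

with a non-random $o(1)$. Since $\kappa<2$, we get $|\hat w_n|\le c'(1+|\xi_n|)$, and hence (3).

With the tuning used in Shimizu (2017), the sparse-bridge, SCAD and Seamless-$L_0$ penalties have Lipschitz constant $O(\sqrt n)$ on $\{t:|t-a|\le|a|/2\}$. They satisfy (26), so the moment bounds stated there for these three estimators remain valid. □

## References

Besicovitch, A. S., Taylor, S. J. (1954). On the complementary intervals of a linear closed set of zero Lebesgue measure. *Journal of the London Mathematical Society*, *29*, 449–459.

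Falconer, K. (2003). *Fractal geometry: Mathematical foundations and applications* (2nd ed.). Chichester: Wiley.

Gribonval, R., Nikolova, M. (2020). A characterization of proximity operators. *Journal of Mathematical Imaging and Vision*, *62*, 773–789.

Kinoshita, Y., Yoshida, N. (2019). *Penalized quasi likelihood estimation for variable selection*. arXiv:1910.12871.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, *1*, 277–330.

Leeb, H., Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, *142*, 201–211.

Masuda, H., Shimizu, Y. (2017). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. *Mathematical Methods of Statistics*, *26*, 81–110.

Mattila, P. (1988). Distribution of sets and measures along planes. *Journal of the London Mathematical Society (2)*, *38*, 125–132.

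Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, *93*, 273–299.

Salli, A. (1991). On the Minkowski dimension of strongly porous fractal sets in $\mathbb R^n$. *Proceedings of the London Mathematical Society (3)*, *62*, 353–372.

Shimizu, Y. (2017). Moment convergence of regularized least-squares estimator for linear regression model. *Annals of the Institute of Statistical Mathematics*, *69*, 1141–1154.

Umezu, Y., Shimizu, Y., Masuda, H., Ninomiya, Y. (2019). AIC for the non-concave penalized likelihood method. *Annals of the Institute of Statistical Mathematics*, *71*, 247–274.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics*, *63*, 431–479.

Zajíček, L. (2005). On $\sigma$-porous sets in abstract spaces. *Abstract and Applied Analysis*, *2005*(5), 509–534.
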